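# Distributionally Robust Optimization for the Steady State of Vector Autoregressive Processes: Root-$n$ Radii and the Minimax Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a Wasserstein ball must be to contain the stationary law of a vector autoregression when its center is obtained by driving the fitted recursion with its own residuals. For every invertible stable transition matrix and every bounded noise law that charges no hyperplane, a radius of order $n^{-1/2}$ suffices in any dimension. The noise need not have a density. When a fraction $p$ of the noise is arbitrary, we determine the minimax exponent explicitly from $p$ and the eigenvalues. The same estimator attains it without tuning.

## 1. Introduction

A decision that stays in force for many periods, such as a capacity or a target allocation, is judged by its long-run average cost. For ergodic data with stationary law $\pi$, this gives the stochastic program
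$$\min_{x\in\mathcal D}\ \mathbb E_{y\sim\pi}[h(x,y)].$$
Since $\pi$ is unknown, distributionally robust optimization takes the worst case over a Wasserstein ball around an estimate [4, 11]. To be valid for all losses, the ball must contain $\pi$. The empirical law of $n$ points in $\mathbb R^d$, $d\ge3$, generally needs a radius of order $n^{-1/d}$ [3], and the general bounds for contracting Markov chains have the same exponent [7].

Dou and Anitescu [2] treat data from the vector autoregression (VAR)
$$y_{t+1}=Ay_t+\xi_t,\qquad t=1,\dots,n,\tag{1}$$
with i.i.d. noise of law $F$. They place the ball around the residuals and reduce the one-step problem to a finite saddle point problem. Their radius rests on the inequality
$$\mathbb P\big(d_w(F_n,F)\ge\varepsilon\big)\le C_0\exp(-C_1n\varepsilon^2)\tag{2}$$
for the empirical noise law $F_n$ and the 2-Wasserstein distance $d_w$ [2, Lemma 4.2]. This inequality fails for $d\ge3$, even for the 1-Wasserstein distance: every $n$-point law is at distance at least $cn^{-1/d}$ from the uniform law on a ball. We ask whether (2) becomes true when $F_n$ and $F$ are replaced by the stationary laws that they generate through (1).

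It is known that convolution structure can speed up estimation. The closest results are those of Schick and Wefelmeyer [12] and Truquet [14], who estimate stationary densities of scalar time series at rate $n^{-1/2}$ from kernel-smoothed residuals. They require a regular noise density. For singular noise, $\pi$ is a self-affine measure and may itself be singular. Fourier decay of such measures has been proved for almost every diagonal matrix [13], and outside sparse sets of frequencies [6, 15]. Those results give a small power of decay. We need much more, namely that the Fourier transform have integral $T^{o(1)}$ over a ball of radius $T$.

Our contribution is to prove (2), in the 1-Wasserstein distance, for the stationary laws. This holds for every invertible stable $A$, which is estimated from the same data, and every bounded noise law that charges no hyperplane. We also determine the price of dropping the last condition. Let the eigenvalues of $A$ have moduli $e^{-\chi_1},\dots,e^{-\chi_d}$, and let a fraction $p$ of the noise be arbitrary. Then the minimax error is $n^{-\min(\alpha,1/2)+o(1)}$, where
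$$\alpha=\min_{1\le j\le d}\ \frac{\chi_j+\log(1/p)}{\sum_{i=1}^d\min(\chi_i,\chi_j)}.\tag{3}$$
The upper bound is Theorem 4.2 and the lower bound is Theorem 5.1.

## 2. Model and Robust Formulation

We observe $y_1,\dots,y_{n+1}$ from (1), with $y_1$ fixed. Any intercept is absorbed into $F$, which need not have mean zero.

**Assumption 2.1.** The law $F$ is supported in $\Xi=\{\xi:\|\xi\|\le R\}$. The eigenvalues of $A$, counted with multiplicity, have moduli $e^{-\chi_i}$ with $0<\chi_i<\infty$.

Let $\pi(A,F)$ be the law of $\sum_{k\ge0}A^kX_k$ for i.i.d. $X_k\sim F$. This is the stationary law $\pi$, and we call $k$ the lag. Let $\hat A$ be the least squares estimate in the regression of $y_{t+1}$ on $y_t$ and a constant. Let $\hat F_n$ be the empirical law of $y_{t+1}-\hat Ay_t$, $1\le t\le n$. Our estimator is
$$\hat\pi_n=\pi(\hat A,\hat F_n),$$
with $\hat\pi_n=\delta_0$ if $\hat A$ is not unique or not stable. It is the stationary law of the residual bootstrap [1], so it is easy to sample. The robust problem is
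$$\min_{x\in\mathcal D}\ \sup_{\mu:\ W(\mu,\hat\pi_n)\le\varepsilon_n}\mathbb E_{y\sim\mu}[h(x,y)],\tag{4}$$
where $W$ is defined below.

**Definition 2.2.** A law $G$ on $\Xi$ is *diffuse* if $G(x+V)=0$ for every $x$ and every proper subspace $V$ such that $A^qV=V$ for some $q\ge1$.

Every law that charges no affine hyperplane is diffuse, even if its support has Hausdorff dimension zero. The definition also admits degenerate noise. If the eigenvalues of $A$ are distinct and no ratio of two of them is a root of unity, it only asks that each eigencoordinate of the noise have no atoms. A single atomless scalar shock that excites every mode then qualifies.

Fix $p\in[0,1)$ and a nonempty weakly compact set $\mathcal C$ of diffuse laws. Examples are a single law, or all laws on $\Xi$ with density below a given bound. Our noise class is
$$\mathcal F_p=\{(1-p)F^0+pF^1:\ F^0\in\mathcal C,\ F^1\text{ any law on }\Xi\}.$$
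For $p=0$, set $\alpha=\infty$. For $p>0$, put $\ell=\log(1/p)$. Then (3) is equivalent to
$$\alpha=\min_{s>0}\frac{1+\ell s}{\psi(s)},\qquad\psi(s)=\sum_{i=1}^d\min(\chi_is,1),\tag{5}$$
because the ratio is monotone between the breakpoints $1/\chi_j$ and diverges at $0$ and $\infty$.

Constants $C,c>0$ may change from line to line. They may depend on $A,R,y_1,\mathcal C,p$ and on fixed exponents, but not on $n$ or on $F\in\mathcal F_p$.

### Wasserstein Distance

We use the distance of order one,
$$W(\mu,\nu)=\inf_{X\sim\mu,\,Y\sim\nu}\mathbb E\|X-Y\|=\sup_{\mathrm{Lip}(f)\le1}\int f\,\mathrm d(\mu-\nu).$$
On a bounded set $d_w^2\le CW$, so a rate $n^{-1/2}$ for $W$ gives the dimension-free rate $n^{-1/4}$ for the distance used in [2]. Coupling the two series term by term gives
$$W\big(\pi(A,G),\pi(A,G')\big)\le W(G,G')\sum_{k\ge0}\|A^k\|.\tag{6}$$

## 3. Fourier Representation and Frequency Bounds

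Write $B=A^\top$, $e_\theta(x)=e^{\mathrm i\langle\theta,x\rangle}$ and $\varphi_\mu(\theta)=\int e_\theta\,\mathrm d\mu$. Then
$$\varphi_\pi(\theta)=\prod_{k\ge0}\varphi_F(B^k\theta).$$
If $F$ has a density, the Riemann–Lebesgue lemma makes this product decay quickly. For a general diffuse law it need not decay at all, and we show instead that it is large on few frequencies. Averaging over scales to obtain a stationary process is an idea of Furstenberg; see [5]. The next lemma is the rigidity statement that we apply to this process.

Let $\mathcal K$ be the set of complex measures on $\Xi$ of total variation at most one. It is compact and metrizable in the weak* topology. We use the Skolem–Mahler–Lech theorem [9] in the following form. If no ratio of two distinct eigenvalues of an invertible matrix $A$ is a root of unity, then each sequence $(\langle\omega,A^tu\rangle)_{t\ge0}$ either vanishes identically or has finitely many zeros.

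**Lemma 3.1.** *Let $G$ be diffuse. Let $(\sigma_t)_{t\in\mathbb Z}$ and $(\sigma'_t)_{t\in\mathbb Z}$ be stationary random sequences in $\mathcal K$ with the same law, and let $\omega$ be a random vector on the same probability space. Suppose that almost surely $|\sigma_t|\le G$ and $\sigma'_t=e_{B^t\omega}\,\sigma_t$ for all $t$. Then $\mathbb P(\omega\ne0,\ \sigma_0\ne0)=0$.*

*Proof.* Replacing $A$ by a suitable $A^q$ and keeping only the times divisible by $q$, we may assume that no ratio of distinct eigenvalues is a root of unity.

For $x\in\operatorname{supp}G$, let $O_j$ be the open ball of radius $1/j$ about $x$. Define $\sigma_t(x)=\lim_j\sigma_t(O_j)/G(O_j)$ if the limit exists, and $\sigma_t(x)=0$ otherwise. This is a Borel function of $(\sigma_t,x)$ of modulus at most one. By the Lebesgue–Besicovitch theorem it is a density of $\sigma_t$ with respect to $G$. Since $e_\theta$ is continuous, for every $x\in\operatorname{supp}G$ we have
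$$\sigma'_t(x)=e^{\mathrm i\langle\omega,A^tx\rangle}\sigma_t(x).\tag{7}$$
By the ergodic theorem, $N^{-1}\sum_{0\le t<N}|\sigma_t(x)|^2$ converges in $L^1$ to $D_x$, the conditional expectation of $|\sigma_0(x)|^2$ given the shift-invariant events. In particular, all $\sigma_t(x)$ vanish almost surely on $\{D_x=0\}$.

Suppose the conclusion fails. By Fubini's theorem, $\mathbb P(\omega\ne0,D_x>0)>0$ for a set of $x$ of positive $G$-measure. Also, $x\mapsto\sigma_0(x)$ is a Borel map into a separable $L^2$ space, so $G$-almost every $x$ is mapped into the support of the image of $G$. Fix $x$ with both properties, and set
$$V=\{v:\ \langle\omega,A^tv\rangle=0\text{ for all }t\ge0,\text{ a.s. on }\{D_x>0\}\}.$$
This is a proper subspace with $AV=V$, so $G(x+V)=0$. Hence there are points $x_j=x+v_j\in\operatorname{supp}G$ with $v_j\notin V$ and
$$\tau_j:=\|\sigma_0(x_j)-\sigma_0(x)\|_{L^2}\to0.$$
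For every $t$, both $\sigma_t(x_j)-\sigma_t(x)$ and $\sigma'_t(x_j)-\sigma'_t(x)$ have $L^2$ norm $\tau_j$. Thus (7) and the triangle inequality give
$$\big\|\big(e^{\mathrm i\langle\omega,A^tv_j\rangle}-1\big)\sigma_t(x)\big\|_{L^2}\le2\tau_j\qquad\text{for all }t\in\mathbb Z.\tag{8}$$

The map induced by $A$ on $\mathbb R^d/V$ is invertible and stable. There is therefore a largest integer $s_j$ with $\operatorname{dist}(A^{s_j}v_j,V)\ge1$, and this distance is at most $\|A^{-1}\|$. Along a subsequence, the component of $A^{s_j}v_j$ orthogonal to $V$ converges to some $u\notin V$. Apply (8) at time $t+s_j$. The component in $V$ contributes nothing, so for each fixed $t\ge0$,
$$\big(e^{\mathrm i\langle\omega,A^tu\rangle}-1\big)\sigma_{t+s_j}(x)\to0\quad\text{in }L^2.\tag{9}$$

Since $u\notin V$, with positive probability $D_x>0$ and the sequence $\langle\omega,A^tu\rangle$ is not identically zero. Such a sequence has finitely many zeros and tends to zero. Hence, for some $t_0$, the event
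$$\mathcal G=\{e^{\mathrm i\langle\omega,A^tu\rangle}\ne1\text{ for all }t\ge t_0\}$$
satisfies $\mathbb E[D_x\mathbf 1_{\mathcal G}]>0$. On the other hand, (9) implies for each $N$ that
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\,\frac1N\sum_{t=t_0}^{t_0+N-1}|\sigma_{t+s_j}(x)|^2\Big]\to0\qquad(j\to\infty).$$
By stationarity, the $L^1$ distance from this average to $D_x$ does not depend on $j$, and it tends to zero as $N\to\infty$. So $\mathbb E[D_x\mathbf 1_{\mathcal G}]=0$, a contradiction. ∎

Under contamination, only some lags carry diffuse noise. The next theorem shows that only long gaps between those lags matter.

For $T\ge2$, let $m=\lceil2\log T/\min_i\chi_i\rceil+1$ and $[m)=\{0,\dots,m-1\}$. Then $\|B^k\|\le C/T$ for $k\ge m$. For $I\subseteq[m)$ and an integer $g\ge1$, put
$$J_g(I)=\{k\in[m):\ |k-k'|>g\text{ for all }k'\in I\}.$$
For $G\in\mathcal C$ and $\eta>0$, put
$$w=\min(1,|\varphi_G|+\eta),\qquad Z(I)=\int_{\|\theta\|\le T}\prod_{k\in I}w(B^k\theta)\,\mathrm d\theta.$$

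**Theorem 3.2.** *For every $g\ge1$ and $\epsilon>0$, there are $\eta>0$ and $C$ such that, for all $T\ge2$, $G\in\mathcal C$ and $I\subseteq[m)$,*
$$Z(I)\le C\,T^{\,\psi(|J_g(I)|/\log T)+\epsilon}.$$

*Proof.* Suppose not. Then there is a sequence of instances with $\eta\to0$, $T\to\infty$ and $G\to G_\infty\in\mathcal C$ weakly such that, writing $J=J_g(I)$,
$$\log Z(I)\ge\sum_i\min(\chi_i|J|,\log T)+\epsilon\log T.\tag{10}$$
Let $\theta$ have density $Z(I)^{-1}\prod_{k\in I}w(B^k\theta)$ on the ball of radius $T$, and let $\theta_k=B^k\theta$. Its differential entropy is
$$\operatorname{Ent}(\theta)=\log Z(I)+\sum_{k\in I}\mathbb E\log\frac1{w(\theta_k)}.$$
Both terms are nonnegative, and their sum is at most the log-volume of the ball. Therefore
$$\log Z(I)\le\operatorname{Ent}(\theta),\qquad\sum_{k\in I}\mathbb E\log\frac1{w(\theta_k)}\le Cm.\tag{11}$$

Let $Q_k\in\mathbb Z^d$ be the coordinatewise integer part of $\theta_k$, and fix an integer $L\ge1$. For each $k\in[m)$, draw $\theta'$ so that $\theta$ and $\theta'$ are conditionally i.i.d. given $Q_{k+L}$. Set
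$$\omega_k=B^k(\theta'-\theta),\qquad q_k=\mathbb P(\|\omega_k\|\ge1).$$
Note that $\|\omega_k\|\le\sqrt d\,\|B^{-L}\|$.

*Step 1: $\sum_{k\in[m)\setminus J}q_k=o(m)$.* Otherwise there are an integer $r$ with $|r|\le g$ and a $\kappa>0$ such that $\sum_{k\in[m):\,k+r\in I}q_k\ge\kappa m$ along a subsequence. Draw $k$ uniformly from $[m)$, and then draw $(\theta,\theta')$ as above. Define
$$\sigma_t=\mathbf 1\{k+r+t\in I\}\,e_{B^{k+r+t}\theta}\,G,\qquad\omega=B^r\omega_k,$$
and define $\sigma'_t$ in the same way from $\theta'$. Then $\sigma'_t=e_{B^t\omega}\sigma_t$. The two sequences have the same law, and a shift changes that law by at most $1/m$ in total variation.

By (11) and Markov's inequality, there is a fixed $a>0$ with $\mathbb P(k+r\in I,\ w(\theta_{k+r})<2a)\le\kappa/2$. Once $\eta\le a$, it follows that
$$\mathbb P\big(\|B^{-r}\omega\|\ge1,\ |\sigma_0(\Xi)|\ge a\big)\ge\kappa/2.$$
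The triples $(\sigma,\sigma',\omega)$ take values in a fixed compact metric space, so a subsequence converges in law. In the limit, the two sequences are stationary and have the same law. The last event and the relations $\sigma'_t=e_{B^t\omega}\sigma_t$ are closed conditions. So is $|\sigma_t|\le G$, jointly in $(\sigma_t,G)$. The limit therefore contradicts Lemma 3.1 for $G_\infty$.

*Step 2: entropy at one lag.* Fix $\lambda>1$. On the real spectral subspace of $B$ belonging to the modulus $e^{-\chi}$, we have $\|B^{-L}\|\le Ce^{\lambda\chi L}$ and $\|B^k\|\le Ce^{-\chi k/\lambda}$. Given $Q_{k+L}$, the component of $\theta_k$ in this subspace thus lies in a set of diameter $Ce^{\lambda\chi L}$. If $\chi k>\lambda\log T$, that component is bounded by $C$. Hence, given $Q_{k+L}$, the variable $Q_k$ takes at most
$$N_k=Ce^{\lambda Lb_k}\ \text{ values, where }\ b_k=\sum_i\chi_i\mathbf 1\{\chi_ik\le\lambda\log T\}.$$
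Here $C$ depends only on $A$ and $\lambda$. With $H$ denoting Shannon entropy, we get two bounds:
$$H(Q_k\mid Q_{k+L})\le\log N_k,\qquad H(Q_k\mid Q_{k+L})\le\log(2\cdot3^d)+q_k\log N_k.\tag{12}$$
For the second, conditioning also on $\theta'$ leaves the entropy unchanged. Revealing whether $\|\omega_k\|<1$ costs at most $\log2$, and in that case at most $3^d$ values of $Q_k$ remain.

*Step 3: summation.* We have $H(Q_k)\ge\operatorname{Ent}(\theta_k)=\operatorname{Ent}(\theta)+k\log|\det A|$, and $H(Q_k)\le C$ for $k\ge m$. Telescoping gives
$$\sum_{k\in[m)}H(Q_k\mid Q_{k+L})\ge\sum_{k\in[m)}\big(H(Q_k)-H(Q_{k+L})\big)\ge L\operatorname{Ent}(\theta)-O_L(1).$$
Use the first bound of (12) for $k\in J$ and the second for $k\notin J$. By (11) and Step 1,
$$\log Z(I)\le\lambda\sum_{k\in J}b_k+\frac{Cm}L+o(m)\le\lambda^2\sum_i\min(\chi_i|J|,\log T)+\frac{Cm}L+o(m),$$
with $C$ independent of $L$. Since $m=O(\log T)$, this contradicts (10) when $\lambda$ is close to one and $L$ is then chosen large. ∎

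## 4. Concentration Inequalities

We first bound the error made with the true matrix and the empirical law $F_n$ of the true noise. Put $\pi_n=\pi(A,F_n)$.

**Lemma 4.1.** *Let $0<\gamma\le1/2$ and $\gamma<\alpha$. Then $\mathbb E\,W(\pi_n,\pi)\le Cn^{-\gamma}$ for all $F\in\mathcal F_p$.*

*Proof.* All the laws involved are supported in a fixed ball, so we may assume that $n$ is large.

*Step 1: frequency decomposition.* For a signed measure $\mu$, let $\|\mu\|_T$ be the supremum of $|\int u\,\mathrm d\mu|$ over continuous $u$ with $\|u\|_\infty\le1$, $\|u\|_{L^2}\le1$ and Fourier transform supported in $\{\|\theta\|\le T\}$. This is a seminorm, and by Plancherel's theorem
$$\|\mu\|_T\le\min\Big\{|\mu|(\mathbb R^d),\ \Big(\int_{\|\theta\|\le T}|\varphi_\mu|^2\Big)^{1/2}\Big\}.\tag{13}$$
After subtracting a constant and multiplying by a cutoff, a test function $f$ for $W$ is $C$-Lipschitz with support in a fixed ball. Take a Schwartz function $K$ of integral one whose Fourier transform is supported in the unit ball, and put $K_T=T^dK(T\,\cdot)$. Then $f-f*K_T$ has norm at most $C/T$ in both $L^\infty$ and $L^2$. Telescoping over dyadic $T$ gives
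$$W(\pi_n,\pi)\le\frac Cn+C\sum_{T=2,4,8,\dots;\ T\le2n}\frac{\|\pi_n-\pi\|_T}T.\tag{14}$$

*Step 2: choice of parameters.* Fix $\epsilon>0$ with $\gamma/\alpha+2\epsilon<1$. Any two maximal intervals of a set $J_g(I)$ are separated by more than $2g$ integers. Such a set is therefore determined by at most $m/g+2$ endpoints among $m+1$ positions. Choose $g$ so large that there are at most $CT^\epsilon$ such sets. Take $\eta$ from Theorem 3.2, and define $w$ and $Z$ with $G=F^0$.

Label each $\xi_t$ by the mixture component that produced it, so that $F_n=(1-p_n)F_n^0+p_nF_n^1$. Let $\mathcal E$ be the event that
$$|p_n-p|\le pn^{-1/3}\quad\text{and}\quad|\varphi_{F_n^0}(\theta)-\varphi_{F^0}(\theta)|\le\eta\ \text{ for }\|\theta\|\le2n\sup_{k\ge0}\|B^k\|.$$
These characteristic functions are $R$-Lipschitz. Hoeffding's inequality and a union bound over a grid of $O(n^d)$ points give $\mathbb P(\mathcal E^c)\le C/n$.

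*Step 3: replacing one lag at a time.* Let $\nu_j$ be the law of $\sum_{k\ne j}A^kX_k$, where the $X_k$ are independent with law $F_n$ for $k<j$ and law $F$ for $k>j$. Let $\mu_j$ be the convolution of $\nu_j$ with the image of $F_n-F$ under $A^j$. Then
$$\pi_n-\pi=\sum_{j\ge0}\mu_j.$$
The Fourier transforms converge uniformly on bounded sets, so the series converges in $\|\cdot\|_T$.

Fix $j$ and $T\le2n$. Let $S\subseteq[m)$ contain each lag independently with probability $1-p$. Write $\nu_j$ as a mixture according to which lags in $[m)\setminus\{j\}$ use $F^0_n$ or $F^0$. On $\mathcal E$, the mixture weights are at most $(1+Cn^{-1/3})^m\le C$ times the corresponding probabilities for $S\setminus\{j\}$. Also on $\mathcal E$, the component indexed by $I$ has Fourier transform at most $\prod_{k\in I}w(B^k\theta)$ in modulus for $\|\theta\|\le T$. Both of these bounds are deterministic. For the same $\theta$,
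$$\mathbb E\,|\varphi_{F_n}(B^j\theta)-\varphi_F(B^j\theta)|^2\le Ca_j^2/n,\qquad a_j=\min(1,T\|A^j\|).$$
Apply (13) to each component of $\mu_j$. Using $w^2\le w$, the inequality $\min(2,\sqrt z)\le2z^\gamma$ and Jensen's inequality, we obtain
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\mu_j\|_T\big]\le Ca_j^{2\gamma}n^{-\gamma}\,\mathbb E_S\big[Z(S\setminus\{j\})^\gamma\big].\tag{15}$$

*Step 4: averaging over gaps.* Suppose $p>0$. If $J_g(S\setminus\{j\})=J$, then $S$ misses $J\setminus\{j\}$, which has probability at most $p^{|J|-1}$. By Theorem 3.2 and Step 2,
$$\mathbb E_S\big[Z(S\setminus\{j\})^\gamma\big]\le CT^{2\epsilon}\sup_{s\ge0}T^{\gamma\psi(s)-\ell s}\le CT^{2\epsilon+\gamma/\alpha}.$$
The last step uses $\psi(s)\le(1+\ell s)/\alpha$ and $\gamma<\alpha$. If $p=0$, then $S=[m)$ and $J_g(S\setminus\{j\})$ is empty, so the same bound holds with $\gamma/\alpha=0$.

Finally, $\sum_ja_j^{2\gamma}\le C\log T$. Substituting in (15) and (14) gives
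$$\mathbb E\,W(\pi_n,\pi)\le\frac Cn+Cn^{-\gamma}\sum_{T=2,4,8,\dots}T^{\gamma/\alpha+2\epsilon-1}\log T\le Cn^{-\gamma}.\qquad∎$$

Accounting for the estimation of $A$ yields the main result.

**Theorem 4.2.** *Let Assumption 2.1 hold, and let $0<\gamma\le1/2$ with $\gamma<\alpha$. There are $C,c>0$ such that, for all $F\in\mathcal F_p$, $n\ge1$ and $0<\varepsilon\le1$,*
$$\mathbb P\big(W(\hat\pi_n,\pi)\ge Cn^{-\gamma}+\varepsilon\big)\le Ce^{-cn\varepsilon^2}.$$
*If $\alpha>1/2$, and in particular if $F$ is diffuse, then*
$$\mathbb P\big(W(\hat\pi_n,\pi)\ge\varepsilon\big)\le Ce^{-cn\varepsilon^2}.$$

*Proof.* By (6), changing one $\xi_t$ changes $W(\pi_n,\pi)$ by at most $C/n$. The bounded differences inequality [10] and Lemma 4.1 give the first claim with $\pi_n$ in place of $\hat\pi_n$.

The stationary covariance $\Sigma=\sum_kA^k\operatorname{Cov}(F)B^k$ is nonsingular. Indeed, if $z^\top\Sigma z=0$ with $z\ne0$, then $F^0$ is carried by a translate of the proper invariant subspace $\{v:\langle z,A^kv\rangle=0\text{ for all }k\ge0\}$. By weak compactness, $\Sigma\succeq cI$ throughout $\mathcal F_p$.

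The states $y_t$ are uniformly bounded. Consider the sample averages of $y_t$, $y_{t+1}$, $y_ty_t^\top$ and $y_{t+1}y_t^\top$. Each changes by at most $C/n$ when one $\xi_t$ is changed, and each has mean within $C/n$ of its stationary value. The estimate $\hat A$ is a function of these averages. This function equals $A$ at the stationary values and is Lipschitz near them. The bounded differences inequality therefore gives
$$\mathbb P(\hat A\text{ is not unique, or }\|\hat A-A\|>\varepsilon)\le Ce^{-cn\varepsilon^2},\qquad0<\varepsilon\le1.$$

When $\|\hat A-A\|$ is below a small constant, both matrices contract one fixed norm by a fixed factor. Moreover, $W(\hat F_n,F_n)\le C\|\hat A-A\|$. Coupling the series term by term gives $W(\hat\pi_n,\pi_n)\le C\|\hat A-A\|$, and the first claim follows. For the second, take $\gamma=1/2$ and enlarge $C$ so that the bound is trivial for $\varepsilon=O(n^{-1/2})$. ∎

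**Specification of $\varepsilon_n$.** For confidence level $1-\delta$, take
$$\varepsilon_n=C\Big(n^{-\gamma}+\sqrt{\log(2/\delta)/n}\Big),$$
and suppose $\varepsilon_n\le1$. With probability at least $1-\delta$, the ball in (4) contains $\pi$. On that event, the robust objective bounds the long-run cost from above for all decisions and all losses at once. If $h$ is $\Lambda$-Lipschitz in $y$, the overestimate is at most $2\Lambda\varepsilon_n$, and so is the excess cost of any solution of (4). No convexity or complexity condition on $h$ or $\mathcal D$ is needed.

The constant $C$ comes from a compactness argument. It is not explicit, and it depends on $A$ and hence on $d$. Any radii with $n^\gamma\varepsilon_n\to\infty$ have coverage tending to one, uniformly over $\mathcal F_p$, without knowledge of $C$.

## 5. Optimality of the Rate

### 5.1. Arbitrary Estimators

**Theorem 5.1.** *Let $0<p<1$, and fix any law $F^0$ on $\Xi$. Then*
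$$\inf_{\tilde\pi_n}\ \sup_{F^1}\ \mathbb E\min\{W(\tilde\pi_n,\pi),1\}\ge n^{-\min(\alpha,1/2)-o(1)},$$
*where the noise law is $(1-p)F^0+pF^1$ and the estimator $\tilde\pi_n$ may use $A$, $p$ and $F^0$. Consequently, the minimax risk over $\mathcal F_p$ is $n^{-\min(\alpha,1/2)+o(1)}$, and $\hat\pi_n$ attains this exponent. If $\alpha>1/2$, the minimax risk has exact order $n^{-1/2}$.*

*Proof.* Take $F^1$ supported on two fixed points, with the weight of one of them equal to $1/2$ or to $1/2+c/\sqrt n$. The two laws of the data have bounded Kullback–Leibler divergence, while the stationary means differ by order $n^{-1/2}$. Le Cam's two-point method [8] gives the lower bound $cn^{-1/2}$. In view of Theorem 4.2, it remains to prove the lower bound when $\alpha<1/2$.

*The prior.* Let $\tau=1/\log n$, draw $x_1,\dots,x_{2n}$ independently and uniformly from $\Xi$, and set
$$F^1=(1-\tau)\delta_0+\frac\tau{2n}\sum_{a=1}^{2n}\delta_{x_a}.$$
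Generate each $\xi_t$ by first choosing its source, which is $F^0$, $\delta_0$ or an index $a$. Condition on these choices, and let $U$ be a set of $n$ indices that were not chosen. Redraw $x_a$ for all $a\in U$, and let $\pi'$ be the resulting stationary law. The pairs (data, $\pi$) and (data, $\pi'$) have the same law, and $W(\pi,\pi')$ is bounded. By the triangle inequality, the Bayes risk is at least $c\,\mathbb E\,W(\pi,\pi')$.

*The test function.* Let $s$ attain the minimum in (5), and set $\rho=n^{-1/\psi(s)}$. Then $\rho^{1+\ell s}=n^{-\alpha}$. Use coordinates $z^{(i)}$ adapted to the real spectral subspaces of $A$, with coordinate $i$ belonging to $\chi_i$. Put
$$\rho_i=\rho^{\min(\chi_is,1)},\qquad f(z)=\rho\Big(1-\max_i\frac{|z^{(i)}|}{\rho_i}\Big)_+,\qquad u(z)=\sum_{a\in U}f(z-x_a).$$
Since $\rho_i\ge\rho$ and $\prod_i\rho_i=1/n$, the function $f$ is $C$-Lipschitz and its support has volume at most $C/n$.

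Cover $\Xi$ by $O(n)$ grid boxes with sides $\rho_i$. Each contains a binomial number of the points $x_a$, with bounded mean. Except with probability $O(n^{-3})$, all these counts are at most $\log n$, and then $u$ is $(C\log n)$-Lipschitz. Since $0\le u\le n$,
$$\mathbb E\int u\,\mathrm d(\pi-\pi')\le C\log n\cdot\mathbb E\,W(\pi,\pi')+Cn^{-2}.\tag{16}$$

*The contribution of one atom.* Fix $a\in U$, and let $\pi''$ be obtained by redrawing only $x_a$. Both $\pi'$ and $\pi''$ have the prior distribution and are independent of $x_a$. Thus
$$\mathbb E\int f(\cdot-x_a)\,\mathrm d(\pi-\pi')=\mathbb E\big[f(Y-x_a)-f(Y''-x_a)\big],$$
where $Y\sim\pi$ and $Y''\sim\pi''$ are series built from the same source choices and the same draws from $F^0$.

Take $M=O(\log n)$ so large that the lags $k\ge M$ contribute at most $n^{-3}$ to either series. If $a$ is not chosen in the first $M$ lags, the difference above is $O(n^{-3})$. The complementary event has probability at most $M/n$. That event and $Y''$ are jointly independent of $x_a$, so the negative term contributes at most $(M/n)(C\rho/n)$ on it.

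For the positive term, fix $\epsilon\in(0,1)$ and let $r=\lceil(1+\epsilon)s\log(1/\rho)\rceil$. Consider the event that lag $0$ chooses $a$ and lags $1,\dots,r$ choose $\delta_0$. Its probability is
$$\frac{p\tau}{2n}\,\big(p(1-\tau)\big)^r\ge\frac{c\tau}n\,\rho^{(1+\epsilon)\ell s}.$$
On this event, coordinate $i$ of $Y-x_a$ is $O(e^{-\chi_ir/(1+\epsilon/2)})=o(\rho_i)$. Hence $f(Y-x_a)\ge\rho/2$ for large $n$. Summing over $a\in U$ gives
$$\mathbb E\int u\,\mathrm d(\pi-\pi')\ge c\tau\rho^{1+(1+\epsilon)\ell s}-\frac{C\log n}n\ge\frac{c\,n^{-(1+\epsilon)\alpha}}{\log n}$$
for large $n$, because $(1+\epsilon)\alpha<1$. Combining this with (16) and letting $\epsilon\downarrow0$ completes the proof. ∎

If all eigenvalues have the same modulus $a$, the minimax exponent is
$$\min\Big\{\frac12,\ \frac1d\Big(1+\frac{\log p}{\log a}\Big)\Big\}.$$
For $d\ge3$, the rate is therefore $n^{-1/2}$ when $p<a^{d/2-1}$ and polynomially slower when $p>a^{d/2-1}$. With $d=8$ and $a=0.8$, half of the noise may be arbitrary at no cost in rate. Invertibility cannot be dropped from Theorem 4.2, since $A=0$ gives $\pi=F$.

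### 5.2. The Empirical Law of the States

The baseline called Independent DRO in [2] treats the observations as independent. For the steady-state problem, this means centering the ball at the empirical law of the states. That choice suffers the full curse of dimensionality for every diffuse noise law, however thin its support.

**Proposition 5.2.** *If $F$ is diffuse, every law $\mu$ with at most $n$ atoms satisfies $W(\mu,\pi)\ge n^{-1/d-o(1)}$.*

*Proof.* Theorem 3.2 with $\mathcal C=\{F\}$ and $I=[m)$ gives $\int_{\|\theta\|\le T}|\varphi_\pi|\le CT^\epsilon$. Take a nonnegative Schwartz function that is positive at the origin and has Fourier transform supported in the unit ball. Testing $\pi$ against its translates, dilated by $T$, shows that every ball of radius $c/T$ has mass at most $CT^{\epsilon-d}$. The balls of radius $cn^{-1/(d-\epsilon)}$ around the atoms of $\mu$ therefore carry at most half of $\pi$. Any coupling must move the other half by at least that distance. ∎
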